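# Output convergence to Nash equilibrium in quadratic network games: A short proof for acyclic digraphs and a correction for general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the strongly monotone quadratic network games of Guo and De Persis. The players are uncertain linear systems that are stabilizable, detectable and nonresonant, and each is disturbed by its own exosystem. We give a short proof, at full strength, of their theorem that a distributed internal model strategy stabilizes an acyclic network and steers its outputs to the Nash equilibrium. The proof uses no regulator equations. It freezes the neighbors of each agent at the equilibrium, finds by a dimension count a trajectory on which that agent also plays its equilibrium action, and stacks these trajectories. Their companion theorem for connected graphs is false with the prescribed controller order, as two integrators show. We prove it under the original assumptions when a larger order is allowed. We also prove it with the prescribed order when the agents share one exosystem whose spectrum lies on the imaginary axis.

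## 1. Introduction

In applications such as mobile sensor networks, the action of a player is the output of a dynamical system. A game strategy must then keep the players stable while it brings their outputs to a Nash equilibrium (NE). Guo and De Persis (2019) propose two such strategies for quadratic games with uncertain linear agents. Their Theorem 1 treats acyclic digraphs and carries the detailed proof. Their Theorem 2 treats connected graphs and is argued by analogy with the first. All our comments refer to the arXiv version of that paper.

The original proof stacks the agents into one plant and the disturbance generators into one exosystem. It then solves the regulator equations of the network using Theorem 1.31 and Lemmas 1.20, 1.26 and 1.27 of Huang (2004). This route remains in use. Wang et al. (2026a) cast a data-driven variant of the game as cooperative output regulation, and Wang et al. (2026b) invoke the same regulator equation argument for acyclic networks. For leader-follower networks with a single exosystem, distributed internal models are studied by Wang et al. (2010), Su et al. (2013) and, in discrete time, Gül and Sarsılmaz (2026). The last work derives regulation from stability through a Sylvester equation. It also shows that a stabilizable network need not admit stabilizing gains of block diagonal structure.

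Our tools are classical. Applying the polynomial of the exosystem as a differential operator is the error-space idea described by Franklin et al. (2015). Lemma 1 is the standard servomechanism stabilization argument (Davison, 1976b; Huang, 2004). The original proof also uses it, together with the triangular structure of acyclic networks. For graphs with cycles we adapt sequential loop closing from decentralized control (Davison, 1976a; Davison and Gesing, 1979), low-gain tuning (Davison, 1976c), and Riccati gains of the kind used by Su et al. (2013).

The contributions are as follows. First, a freezing argument shows that, when each controller is driven only by its own partial gradient and models its own disturbance, stability implies convergence to the NE. This replaces the regulation theory in the proof of Theorem 1. It also covers unequal exosystems, which the stacked argument does not (Remark 3.1). Second, we give a counterexample to the original Theorem 2. Last, we prove the two corrected forms of that theorem described in the abstract.

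Section 2 formulates the game and proves two preliminary results. Section 3.1 completes the proof of Theorem 1, which needs nothing that comes later. Section 3.2 and the Appendix treat general graphs, Section 4 gives the counterexample, and Section 5 concludes.

*Notations.* We write $\partial=d/dt$ and $\mathbb C_+=\{\lambda:\operatorname{Re}\lambda\ge0\}$. A real matrix $X$, symmetric or not, is positive definite if $X+X^{\mathsf T}>0$. Stacked vectors are written $y=\operatorname{col}(y_1,\dots,y_N)$. Except in $\bar R$ and $\bar Q$, a bar denotes a block diagonal matrix, as in $\bar A=\operatorname{blockdiag}(A_1,\dots,A_N)$.

## 2. Game formulation and preliminaries

### 2.1. Game formulation

Agent $i\in\{1,\dots,N\}$ has dynamics
$$\dot x_i=A_i(\mu_i)x_i+B_i(\mu_i)u_i+P_i(\mu_i)w_i,\qquad y_i=C_i(\mu_i)x_i,\qquad \dot w_i=S_iw_i, \tag{1}$$
with $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^{p_i}$. The vector $\mu_i$ lists the deviations of the entries from the nominal matrices $A_i,B_i,P_i,C_i$. The cost of agent $i$ is
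$$J_i=y_i^{\mathsf T}R_{ii}y_i+Q_{ii}y_i+q_i+\sum_{j\in\mathcal N_i}\big(y_i^{\mathsf T}R_{ij}y_j+y_j^{\mathsf T}Q_{ij}y_j\big),$$
where $\mathcal N_i$ is its neighbor set and $D_i:=R_{ii}+R_{ii}^{\mathsf T}>0$. The partial gradients $e_i=\nabla_iJ_i$ stack to $e=\bar Ry+\bar Q$, with $\bar Q=\operatorname{col}(Q_{11}^{\mathsf T},\dots,Q_{NN}^{\mathsf T})$. The $(i,j)$ block of $\bar R$ is $D_i$ for $j=i$, is $R_{ij}$ for $j\in\mathcal N_i$, and is zero otherwise.

Let $\pi_i$ be the minimal polynomial of $\operatorname{blockdiag}(S_i,0)$, and let $s_i$ be its degree. The operator $\pi_i(\partial)$ annihilates $w_i$ and all constants. The assumptions are those of Guo and De Persis.

**Assumption 2.1.** $\bar R$ is positive definite.

**Assumption 2.2.** The spectrum of every $S_i$ lies in $\mathbb C_+$.

**Assumption 2.3.** Every $(A_i,B_i)$ is stabilizable and every $(A_i,C_i)$ is detectable.

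**Assumption 2.4** (Nonresonance)**.** For every $i$, the matrix $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}$ has full row rank at each root $\lambda$ of $\pi_i$.

An NE is an output profile at which no agent can lower its cost by changing only its own output. Since $J_i$ is convex in $y_i$, this means $e=0$. Hence the unique NE is $y^*=-\bar R^{-1}\bar Q$, and
$$e=\bar R(y-y^*). \tag{2}$$

**Problem 1.** Design feedback strategies driven by the $e_i$ such that, for all $\mu$ near $0$,

(i) the state matrix $A_c(\mu)$ of the interconnected agents and controllers is Hurwitz, and

(ii) $y(t)\to y^*$ for all initial states of the agents, controllers and exosystems.

### 2.2. Preliminaries

**Definition 1** (Internal model; Huang, 2004)**.** A *$p$-copy* of a monic polynomial $\pi$ is a pair
$$G_1=\operatorname{blockdiag}(\beta_1,\dots,\beta_p),\qquad G_2=\operatorname{blockdiag}(\sigma_1,\dots,\sigma_p),$$
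where each $(\beta_k,\sigma_k)$ is a controllable single-input pair and $\beta_k$ has characteristic polynomial $\pi$. A pair $(M_1,M_2)$ *incorporates* a $p$-copy if, in suitable state coordinates,
$$M_1=\begin{bmatrix}T_1&T_2\\0&G_1\end{bmatrix},\qquad M_2=\begin{bmatrix}T_3\\G_2\end{bmatrix}. \tag{3}$$

Consider strategies
$$\dot\eta_i=M_{i1}\eta_i+M_{i2}e_i,\qquad u_i=K_i\eta_i, \tag{4}$$
where $(M_{i1},M_{i2})$ incorporates a $p_i$-copy of $\pi_i$. In controllable canonical form, the $k$th copy is the scalar equation $\pi_i(\partial)\theta_{ik}=e_{ik}$, with state $(\theta_{ik},\dots,\partial^{s_i-1}\theta_{ik})$. So there is a constant matrix $\Gamma_i$ such that, for any smooth input $e_i$,
$$e_i=\Gamma_i\,\pi_i(\partial)\eta_i. \tag{5}$$

**Proposition 1** (Stability implies convergence to the NE)**.** *Let Assumptions 2.1 and 2.2 hold, with any graph. If the closed loop (1), (4) has a Hurwitz matrix $A_c(\mu)$, then $y(t)\to y^*$ exponentially from every initial condition.*

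*Proof.* Fix $\mu$ and the signals $w_i$. Put $z_i=\operatorname{col}(x_i,\eta_i)$, and let $A_{ci}$ be the $i$th diagonal block of $A_c=A_c(\mu)$. Any two solutions differ by a solution of $\dot z=A_cz$, so it suffices to find one solution with $y\equiv y^*$.

Freeze the neighbors of agent $i$ at their NE outputs. By (2), its controller then receives $D_i(y_i-y_i^*)$, and its loop reads
$$(\partial-A_{ci})z_i=f_i,\qquad f_i=\operatorname{col}\big(P_i(\mu_i)w_i,\,-M_{i2}D_iy_i^*\big). \tag{6}$$
Let $\mathcal Z_i$ be the finite-dimensional space of signals $z_i$ with $\pi_i(\partial)z_i=0$. It contains $f_i$ and is invariant under $\partial-A_{ci}$.

This operator is injective on $\mathcal Z_i$. Indeed, if $z_i\in\mathcal Z_i$ solves $\dot z_i=A_{ci}z_i$, then (5) with input $D_iy_i$ gives $y_i\equiv0$. Agent $i$ affects the others only through $y_i$, so $z=\operatorname{col}(0,\dots,z_i,\dots,0)$ solves $\dot z=A_cz$. Hence $\pi_i(A_c)z=\pi_i(\partial)z=0$. No root of $\pi_i$ is an eigenvalue of $A_c$, so $z=0$.

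The operator is therefore onto, and (6) has a solution $z_i^*\in\mathcal Z_i$. Along it, (5) gives $y_i\equiv y_i^*$. In $\operatorname{col}(z_1^*,\dots,z_N^*)$ every output thus equals the value at which it was frozen, so this signal solves the true closed loop. ∎

For stabilization we use the test of Hautus (1970). A pair $(A,B)$ is controllable if and only if no nonzero complex row $a$ satisfies $aA=\lambda a$ and $aB=0$ for some $\lambda\in\mathbb C$. It is stabilizable if and only if the same holds with $\lambda$ restricted to $\mathbb C_+$. The test for detectability is the transposed one.

**Lemma 1.** *Let $(G_1,G_2)$ be a $p$-copy of $\pi$. Let the plant $\dot x=Ax+Bu$, $e=Cx\in\mathbb R^p$ be stabilizable and detectable, and let it satisfy the rank condition of Assumption 2.4 at the roots of $\pi$. Then there are $L,K_1,K_2$ for which*
$$A-LC\qquad\text{and}\qquad\begin{bmatrix}A+BK_1&BK_2\\G_2C&G_1\end{bmatrix} \tag{7}$$
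*are Hurwitz. For any such gains, the plant is stabilized by*
$$\dot\xi=A\xi+Bu+L(e-C\xi),\qquad\dot\zeta=G_1\zeta+G_2e,\qquad u=K_1\xi+K_2\zeta. \tag{8}$$

*Proof.* Detectability gives $L$. By the Hautus test, $K_1$ and $K_2$ exist provided that, for $\lambda\in\mathbb C_+$, the equations
$$a(A-\lambda I)+bG_2C=0,\qquad aB=0,\qquad bG_1=\lambda b$$
force $a=0$ and $b=0$. If $b\ne0$, then $\lambda$ is a root of $\pi$. The rank condition then gives $bG_2=0$, which contradicts the controllability of $(G_1,G_2)$. So $b=0$, and $a=0$ by stabilizability. Finally, in the coordinates $(\xi-x,\,x,\,\zeta)$ the closed loop is block triangular with diagonal blocks (7). ∎

## 3. Distributed game strategies

### 3.1. Directed communication graph

The first strategy of Guo and De Persis is (8) for the triple $(A_i,B_i,D_iC_i)$:
$$\begin{aligned}\dot\xi_i&=A_i\xi_i+B_iu_i+L_i(e_i-D_iC_i\xi_i),\\ \dot\zeta_i&=G_{i1}\zeta_i+G_{i2}e_i,\qquad u_i=K_{i1}\xi_i+K_{i2}\zeta_i.\end{aligned} \tag{9}$$
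Here $\zeta_i\in\mathbb R^{p_is_i}$, and $(G_{i1},G_{i2})$ is a $p_i$-copy of $\pi_i$ up to a change of coordinates. With $\eta_i=\operatorname{col}(\xi_i,\zeta_i)$, this strategy has the form (4).

**Assumption 3.1.** The graph has no directed cycle.

**Theorem 1** (Acyclic digraphs; Guo and De Persis, 2019)**.** *Let Assumptions 2.1–2.4 and 3.1 hold. Each agent has gains that make the matrices (7) Hurwitz for $(A_i,B_i,D_iC_i)$. With any such gains, strategy (9) solves Problem 1.*

*Proof.* The invertible factor $D_i$ affects neither detectability nor the rank condition. Lemma 1 therefore provides the gains and shows that each diagonal block of $A_c(0)$ is Hurwitz. Number the agents so that each comes after its neighbors. Then $A_c(0)$ is block triangular, hence Hurwitz. By continuity, $A_c(\mu)$ is Hurwitz for $\mu$ near $0$, and Proposition 1 gives $y(t)\to y^*$. ∎

**Remark 3.1** (*Unequal exosystems*). The original proof applies Lemma 1.27 of Huang (2004) to the stacked exosystem. That lemma needs a copy of the minimal polynomial of the whole exosystem for every error channel. The copies in (9) provide this only when the $\pi_i$ coincide. The proof above needs no relation among the $\pi_i$, because no other agent's disturbance appears in (6).

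**Remark 3.2** (*Size of the uncertainty*). The proof gives exponential convergence for every $\mu$ that keeps the diagonal blocks of $A_c(\mu)$ Hurwitz. In particular, the perturbations of the $P_i$ are arbitrary.

### 3.2. General communication graph

In the second strategy of Guo and De Persis, neighbors also exchange $C_i\xi_i$:
$$\begin{aligned}\dot\xi_i&=A_i\xi_i+B_iu_i+L_i\Big(e_i-D_iC_i\xi_i-\sum_{j\in\mathcal N_i}R_{ij}C_j\xi_j\Big),\\ \dot\zeta_i&=G_{i1}\zeta_i+G_{i2}e_i,\qquad u_i=K_{i1}\xi_i+K_{i2}\zeta_i.\end{aligned} \tag{10}$$
Their Theorem 2 asserts that (10) solves Problem 1 on every connected graph, with $(G_{i1},G_{i2})$ as in (9) and hence of order $p_is_i$. Section 4 disproves this. The following statement holds instead.

**Theorem 2** (General graphs)**.** *Let Assumptions 2.1–2.4 hold, with any graph.*

*(a) There are gains, and pairs $(G_{i1},G_{i2})$ that incorporate $p_i$-copies of $\pi_i$ but may have order greater than $p_is_i$, for which (10) solves Problem 1.*

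*(b) Suppose that $\pi_1=\dots=\pi_N$ and that all roots of this polynomial lie on the imaginary axis. Then, for any pairs $(G_{i1},G_{i2})$ as in (9), there are gains for which (10) solves Problem 1.*

*In both cases the gains can be chosen so that each $A_i-L_iD_iC_i$ is Hurwitz, as the original design requires.*

In view of Proposition 1, part (a) is a stabilization problem. We solve it one loop at a time.

**Lemma 2.** *Let Assumptions 2.2–2.4 hold. For every positive definite $R$, there are strategies (4) that stabilize the nominal undisturbed agents with $e=Ry$.*

*Proof.* Fix a $p_i$-copy of $\pi_i$ for each agent. We construct controllers that have exactly the form (3) with these copies, by induction on $N$. The case $N=1$ is Lemma 1. For $N>1$, separate the last agent:
$$R=\begin{bmatrix}R'&U\\V&W\end{bmatrix},\qquad R''=R'-UW^{-1}V.$$
The blocks $R'$ and $W$ are positive definite. So is $R''$, since $a^{\mathsf T}R''a=v^{\mathsf T}Rv$ for $v=\operatorname{col}(a,-W^{-1}Va)$.

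Let $\vartheta$ list the matrices $T_1,T_2,T_3,K$ of the first $N-1$ controllers. When these agents are coupled by a matrix $X$, their closed-loop matrix is $\mathcal A(X,\vartheta)=\mathcal A(0,\vartheta)+EXH$. Here $H$ reads the outputs and $E=E(\vartheta)$ injects the errors.

By induction, there are $\vartheta'$ and $\vartheta''$ such that $\mathcal A(R',\vartheta')$ and $\mathcal A(R'',\vartheta'')$ are Hurwitz. After adding decoupled stable states to the blocks $T_1$, we may assume that corresponding controllers have equal orders.

Let $\Lambda\subset\mathbb C_+$ consist of the roots of $\pi_N$ and the eigenvalues of $A_N$ in $\mathbb C_+$. Put $\vartheta=(1-\tau)\vartheta'+\tau\vartheta''$. The product $\prod_{\lambda\in\Lambda}\det(\mathcal A(R'',\vartheta)-\lambda I)$ is a polynomial in $\tau$ and is nonzero at $\tau=1$. We can thus fix a small $\tau>0$ for which it is nonzero and $\mathcal A(R',\vartheta)$ is still Hurwitz. Then
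$$\Sigma(\lambda)=\begin{bmatrix}\mathcal A(R',\vartheta)-\lambda I&EU\\VH&W\end{bmatrix}$$
is invertible on $\Lambda$, because the Schur complement of $W$ is $\mathcal A(R'',\vartheta)-\lambda I$.

With these $N-1$ loops closed, the last controller faces the plant
$$\dot z=\mathcal A(R',\vartheta)z+EUC_Nx_N,\qquad\dot x_N=A_Nx_N+B_Nu_N,\qquad e_N=VHz+WC_Nx_N.$$
We check the hypotheses of Lemma 1.

- *Stabilizability.* The plant is a cascade of a stabilizable system and a stable one.
- *Detectability.* An eigenvector $(z,x_N)$ with eigenvalue $\lambda\in\mathbb C_+$ and $e_N=0$ has $\lambda\in\Lambda$ and $\Sigma(\lambda)\operatorname{col}(z,C_Nx_N)=0$. Thus $z=0$ and $C_Nx_N=0$, which contradicts the detectability of $(A_N,C_N)$.
- *Rank condition.* Let $\pi_N(\lambda)=0$. Given any right-hand side $(f,g,h)$, first solve $\Sigma(\lambda)\operatorname{col}(z,r)=\operatorname{col}(f,h)$. Then solve $(A_N-\lambda I)x_N+B_Nu_N=g$ and $C_Nx_N=r$ by Assumption 2.4. So the system matrix is onto.

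Lemma 1 now supplies the last controller, and it has the form (3). ∎

*Proof of Theorem 2.* We first choose the observer gains for both parts. For a detectable pair $(A_i,C_i)$, the Riccati equation
$$A_iY_i+Y_iA_i^{\mathsf T}-Y_iC_i^{\mathsf T}C_iY_i+I=0$$
has a symmetric solution $Y_i>0$ (Kučera, 1972). Fix $\gamma>0$ with $\gamma(\bar R+\bar R^{\mathsf T})>I$, and set $L_i=\gamma Y_iC_i^{\mathsf T}$. Then $A_o=\bar A-\bar L\bar R\bar C$ satisfies
$$A_o\bar Y+\bar YA_o^{\mathsf T}=-I+\bar Y\bar C^{\mathsf T}\big(I-\gamma(\bar R+\bar R^{\mathsf T})\big)\bar C\bar Y\le-I.$$
Hence $A_o$ is Hurwitz. The diagonal blocks of this inequality show that each $A_i-L_iD_iC_i$ is Hurwitz too.

For (a), let $K_{i1}=0$, and take for $(G_{i1},G_{i2},K_{i2})$ the controller $(M_{i1},M_{i2},K_i)$ of Lemma 2 with $R=\bar R$. The $(x,\zeta)$ subsystem is stable for $\mu$ near $0$, and Proposition 1 applies to it. The $\xi$ subsystem has state matrix $A_o$ and does not feed back. This proves (a).

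For (b), write $\pi$ for the common polynomial. In the coordinates $(\xi-x,\,x,\,\zeta)$, the matrix $A_c(0)$ is block triangular with diagonal blocks
$$A_o\qquad\text{and}\qquad F=\begin{bmatrix}\bar A+\bar B\bar K_1&\bar B\bar K_2\\\bar G_2\bar R\bar C&\bar G_1\end{bmatrix}. \tag{11}$$
The Appendix constructs block diagonal $\bar K_1$ and $\bar K_2$ that make $F$ Hurwitz. Thus $A_c(\mu)$ is Hurwitz for $\mu$ near $0$. The full state obeys $\dot z=A_c(\mu)z+f$ with $\pi(\partial)f=0$, so $\pi(\partial)z$ solves the homogeneous equation and tends to zero. Identity (5), applied to $\zeta_i$, gives $e\to0$, and (2) gives $y\to y^*$. ∎

**Remark 3.3** (*Scope of the two parts*). Part (a) does not use the exchanged signals. Its price is a centralized design and a controller order that grows with $N$. Part (b) covers the disturbance-free corollary and the simulation setting of Guo and De Persis.

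## 4. A sensor network counterexample

Take two integrators that are neighbors of each other:
$$\dot x_i=u_i+[1\ \ 0]w_i,\qquad y_i=x_i,\qquad S_i=\begin{bmatrix}0&\omega_i\\-\omega_i&0\end{bmatrix},\qquad \omega_1=1,\quad\omega_2=2.$$
The costs are $J_i=y_i^2+(y_1-y_2)^2$, of the type used in the original sensor network example. Then $\bar R=\begin{bmatrix}4&-2\\-2&4\end{bmatrix}$, $y^*=0$ and $\pi_i(\lambda)=\lambda(\lambda^2+\omega_i^2)$. Assumptions 2.1–2.4 hold and the graph is connected.

**Proposition 2.** *For this game, no strategy (10) with internal models of order $p_is_i=3$ solves Problem 1, whatever the gains. The failure occurs already at $\mu=0$.*

*Proof.* Suppose that one does. Then both matrices in (11) are Hurwitz. Since $A_o=-\bar L\bar R$, neither $L_1$ nor $L_2$ is zero. Each $G_{i1}$ has characteristic polynomial $\pi_i$ and hence trace zero, so $K_{11}+K_{21}=\operatorname{tr}F<0$. Choose $j$ with $K_{j1}\ne0$, and let $i$ be the other agent.

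Take $w_j=0$ and $[1\ \ 0]w_i=\cos\omega_it$. The stable closed loop has a solution whose components are all sinusoids of frequency $\omega_i$. On this solution, $y\to0$ forces $x\equiv0$. Hence $e\equiv0$, $u_j\equiv0$ and $u_i=-\cos\omega_it$.

The equation $\dot\zeta_j=G_{j1}\zeta_j$ has no mode of frequency $\omega_i$, so $\zeta_j\equiv0$. Then $0=u_j=K_{j1}\xi_j$ gives $\xi_j\equiv0$. The equation for $\xi_j$ reduces to $2L_j\xi_i=0$, so $\xi_i\equiv0$. The equation for $\xi_i$ now gives $u_i\equiv0$, a contradiction. ∎

The freezing argument does not apply to (10) because a disturbance can reach a neighbor through $C_i\xi_i$ even while $y_i$ stays at $y_i^*$.

## 5. Conclusion

The theorem of Guo and De Persis for acyclic digraphs follows from the Hautus test, the identity (5), and a dimension count for one agent with frozen neighbors. Their theorem for connected graphs fails with the prescribed controller order. It holds with a larger order, and it holds with the prescribed order for a common exosystem with spectrum on the imaginary axis. We have not decided whether the prescribed order suffices for a common exosystem with exponentially growing modes.

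## Appendix

*Block diagonal gains for Theorem 2(b)*

Let $s=\deg\pi$, and keep $\gamma$ from the proof of Theorem 2. For real $v\ne0$,
$$\|(\gamma\bar R-I)v\|^2=\|\gamma\bar Rv\|^2-v^{\mathsf T}\big(\gamma(\bar R+\bar R^{\mathsf T})-I\big)v<\|\gamma\bar Rv\|^2.$$
Hence $\|I-(\gamma\bar R)^{-1}\|<1$ in the spectral norm.

Choose $K_{i1}$ such that $A_i+B_iK_{i1}$ is Hurwitz, and put $\Phi(\lambda)=\bar C(\lambda I-\bar A-\bar B\bar K_1)^{-1}\bar B$. At each root $\lambda$ of $\pi$, the matrix $\Phi(\lambda)$ has full row rank by Assumption 2.4. Because the root is imaginary, $\Phi(-\lambda)^{\mathsf T}$ is its conjugate transpose. Therefore
$$\Psi(\lambda)=\Phi(-\lambda)^{\mathsf T}\big(\Phi(\lambda)\Phi(-\lambda)^{\mathsf T}\big)^{-1}$$
is a real rational, block diagonal right inverse of $\Phi$ with no pole at the roots of $\pi$.

Let $\kappa_\varepsilon$ be the polynomial matrix of degree less than $s$ that interpolates $(\pi(\lambda+\varepsilon)-\pi(\lambda))\Psi(\lambda)$ at the roots of $\pi$, with multiplicities. It is real and block diagonal. Define $\Delta_\varepsilon$ by
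$$\Phi(\lambda)\kappa_\varepsilon(\lambda)=\big(\pi(\lambda+\varepsilon)-\pi(\lambda)\big)I+\pi(\lambda)\Delta_\varepsilon(\lambda). \tag{12}$$
By construction, $\Delta_\varepsilon$ is strictly proper and has no pole in $\mathbb C_+$. It is also a polynomial in $\varepsilon$ that vanishes at $\varepsilon=0$, so $\sup_{\mathbb C_+}\|\Delta_\varepsilon\|=O(\varepsilon)$. Fix $\varepsilon>0$ so small that
$$\|I-(\gamma\bar R)^{-1}-\Delta_\varepsilon(\lambda)\|<1\qquad\text{for all }\lambda\in\mathbb C_+. \tag{13}$$

In the canonical coordinates used for (5), $\zeta$ lists $\theta,\partial\theta,\dots,\partial^{s-1}\theta$, and $\pi(\partial)\theta=e$. So $\bar K_2\zeta=-\gamma\kappa_\varepsilon(\partial)\theta$ defines a constant block diagonal gain.

Suppose that $F$ has an eigenvector $(x,\zeta)$ with eigenvalue $\lambda\in\mathbb C_+$. Then $\zeta$ lists $\theta,\lambda\theta,\dots,\lambda^{s-1}\theta$, and
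$$\pi(\lambda)\theta=\bar R\bar Cx,\qquad x=-\gamma(\lambda I-\bar A-\bar B\bar K_1)^{-1}\bar B\kappa_\varepsilon(\lambda)\theta.$$
In particular, $\theta\ne0$. Eliminating $x$ and using (12) gives
$$\pi(\lambda+\varepsilon)\theta=\pi(\lambda)\big(I-(\gamma\bar R)^{-1}-\Delta_\varepsilon(\lambda)\big)\theta.$$
The roots of $\pi$ are imaginary, so $|\pi(\lambda+\varepsilon)|>|\pi(\lambda)|$. This contradicts (13), and hence $F$ is Hurwitz. ∎
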